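# Optimal Bi-level Network Selection by Pooling Weak Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

A bi-level network records which variables depend on each other and which groups of variables do. Fan, Yang, Ma and Wu proved that their neural estimator, NNBLNet, recovers both levels when the dimension satisfies $p=o(\log n)$ and the risk obeys a Łojasiewicz inequality. We replace its first-stage weights by weights that pool evidence within groups, and obtain a finite-sample theorem for arbitrary $p$. The Łojasiewicz and Lipschitz assumptions give way to a lower bound on conditional densities. Suppose that there are $L$ groups of size $m$, that $E$ pairs of groups are connected, and that each connection is carried by $r$ nodes. For $s$-sparse, $\beta$-smooth dependencies of bounded degree and squared strength $\kappa$, the required sample size is of order $t/\kappa+\sqrt t/\kappa^{1+s/(4\beta)}$. Here $t=\log m+(\log L)/r$ for the high level and $t=\log(mE)+(\log L)/r$ for both levels together. We prove matching upper and lower bounds for $s\ge2$, $\beta>s/4$ and $r\le m/(2s)$. In particular, bi-level selection can be consistent when $p$ is doubly exponential in $n$.

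## 1 Introduction

In many networks the variables come in known groups, as genes do in pathways. There are then two graphs to learn: a low-level graph on the variables and a high-level graph on the groups. A connection between two groups may be carried by many low-level edges, each too weak to be found alone. A theory of bi-level selection should say how much is gained by combining them.

Fan, Yang, Ma and Wu [1] introduced NNBLNet, in which every variable is regressed on the others by a ReLU network with one selection layer for groups and another for variables. Their Theorem 3.7 establishes selection consistency at both levels. It is proved for $p=o(\log n)$, assumes that the risk grows polynomially with the distance from the optimal parameter set, and does not distinguish the difficulty of the two levels.

For a single nonparametric regression without groups, order $\log p$ observations are necessary and sufficient [2], and this order has been reached for neural networks under Gaussian designs [3]. Optimal bi-level signal conditions are known for a single linear regression under restricted isometry [4]. These results do not pool across the regressions of a network. Those regressions share one data set, the response of each is a predictor in others, and some of their design matrices are nearly singular once $\log p$ exceeds $n$.

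Our contributions are as follows.

- **Bi-level consistency.** Theorem 3.4 gives exact recovery for an unknown joint density, heteroscedastic noise and vanishing signals. Its high-level part needs no lower bound on the weakest edge.
- **Optimal thresholds.** Theorem 3.6 determines, up to constants, the signal strength needed for high-level recovery and for bi-level recovery.
- **Dimension.** For fixed signals, the condition $p=o(\log n)$ becomes $\log p\le cn$ in general. With pooling, $\log\log p$ can be of order $n$, and no method can go further.
- **Estimation.** The fitted networks attain the $s$-dimensional nonparametric rate up to logarithmic terms.

Appendix A.1 discusses earlier work and the ideas we borrow.

### 1.1 Notation

The data matrix has $n\ge3$ i.i.d. rows $x_i\in[0,1]^p$ with law $P$. Its columns are partitioned into groups $G_1,\dots,G_L$, the largest of size $m$. Put $G_S=\bigcup_{l\in S}G_l$, and let $\mathcal T_j(S)$ be the family of subsets of $G_S\setminus\{j\}$ with at most $s$ elements. If $|S|\le2sm$, then
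$$|\mathcal T_j(S)|\le N:=(2sm^2+1)^s .$$
Integrals are with respect to Lebesgue measure, and matrix norms are operator norms. The constants $c,C,c_1,C_1,\dots$ are positive and depend only on the parameters $(s,\beta,B_0,a)$ of Section 3.1. Fix $\delta\in(0,1/2]$ and define
$$\rho(t)=\Big(\frac{\sqrt t}{n}\Big)^{\frac{4\beta}{4\beta+s}}+\frac tn+\Big(\frac{\log n}{n}\Big)^{\frac{2\beta}{s}}. \tag{1}$$
Note that $\rho(\lambda t)\le\lambda\rho(t)$ for $\lambda\ge1$. If $\beta>s/4$ and $t\ge1$, the third term is at most a constant times the first.

## 2 Bi-level Network Estimation with Pooled Weights

We use the node-wise model of [1],
$$x_{ij}=h_j(x_{i,-j})+\varepsilon_{ij},\qquad \mathbb E[\varepsilon_{ij}\mid x_{i,-j}]=0,$$
without requiring the errors to be independent of the predictors or of each other. Let $A_j$ be the set of coordinates on which $h_j$ depends, and let
$$S_l=\{l':A_j\cap G_{l'}\ne\emptyset\text{ for some }j\in G_l\},\qquad E=\max\Big\{1,\sum_l|S_l|\Big\}.$$
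A pair $(l,l')$ with $l'\in S_l$ is an *active block*. We treat diagonal blocks like all others.

**Evidence.** Fix a node $j$ and sets $U,T\in\mathcal T_j([L])$. We measure the evidence that $U$ explains a part of $h_j$ that $T$ misses. For $t\in[n]$, put
$$M=\max\Big\{1,\Big\lfloor\min\big\{(n/\sqrt t)^{2/(4\beta+s)},\,(c_1n/\log n)^{1/s}\big\}\Big\rfloor\Big\},\qquad K=M^s .$$
Split $[0,1]^U$ into cubes of side $1/M$. Let $V_U$ consist of the functions of $x_U$ that, on each cube, are polynomials of degree less than $\beta$ in each coordinate. Let $\phi$ be a column vector of functions forming an orthonormal basis of
$$V=\Big\{v\in V_U:\int v\,dx_{U\setminus T}=0\Big\}.$$

Take two disjoint half-samples of $n_0=\lfloor n/2\rfloor$ rows. Within one half, let $y$ be column $j$ and let $\Phi$ have rows $\phi(x_i)^\top$. Let $Q$ project $\mathbb R^{n_0}$ onto the orthogonal complement of $\{(v(x_i))_i:v\in V_T\}$, and put $\hat\Sigma=\Phi^\top Q\Phi/n_0$.

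The matrix $\hat\Sigma$ may be singular, so we repair it with a small mass of artificial design points. Let $\mathcal C$ be the closed convex hull of the matrices $\phi(x)\phi(x)^\top$. It is compact and contains $I$. Let $\eta\ge0$ be the smallest number such that
$$\Omega:=\hat\Sigma+\eta R\succeq c_0I\quad\text{for some }R\in\mathcal C,\qquad c_0=a^s/32, \tag{2}$$
and take the admissible $R$ of least Frobenius norm. Set $\hat\vartheta=\Omega^{-1}\Phi^\top Qy/n_0$.

Let $Z_t$ be the inner product of the vectors $\hat\vartheta$ from the two halves, with $Z_t=0$ if $V=\{0\}$. The evidence is
$$e_j(U,T)=\max\big(\{0\}\cup\{t\in[n]:Z_t>C_1\rho(t)\}\big).$$
The constants $c_1$ and $C_1$ are fixed in Lemmas A.1 and A.2.

**High-level selection.** Put $\Lambda=\log(10L/\delta)$, $\lambda_1=4(4s+1)\Lambda$ and $\lambda_2=2\log(6mN)$. For $S,F\subseteq[L]$, define
$$\Psi_j(S,F)=\min_{T\in\mathcal T_j(S)}\ \max_{U\in\mathcal T_j(S\cup F)}e_j(U,T).$$
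Group $l$ *accepts* $S$ if
$$\sum_{j\in G_l}\Psi_j(S,F)\,\mathbf 1\{\Psi_j(S,F)\ge\lambda_2\}\le\lambda_1|F| \tag{3}$$
for every $F\subseteq[L]\setminus S$ with $1\le|F|\le sm$. The set $[L]$ is always accepted. Let $\hat S_l$ be an accepted set of least cardinality.

**Low-level selection.** Put $\hat E=\max\{1,\sum_l|\hat S_l|\}$ and $\lambda_3=\lceil\log(6mN\hat E/\delta)\rceil$. For $j\in G_l$, let $\hat A_j$ be a set $T\in\mathcal T_j(\hat S_l)$ of least cardinality satisfying
$$\max_{U\in\mathcal T_j(\hat S_l)}e_j(U,T)<\lambda_3. \tag{4}$$
If there is none, put $\hat A_j=\emptyset$.

**The network.** For $j\in G_l$, the architecture of [1] multiplies each input in $G_{l'}$ by a gate $\theta_{ll'}$. It then applies a matrix $\Gamma_j$, followed by a ReLU network that begins with an affine map. Write $\Gamma_{jk}$ for the column of $\Gamma_j$ belonging to variable $k$, and $f_j$ for the output clipped to $[0,1]$.

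We use the following approximation result ([5, Corollary 3.1], restated as [1, Theorem 3.2]). For every integer $k\ge1$, a ReLU architecture of constant width at least $s$ and depth at most $Ck\log(8k)$ approximates each function in the Hölder ball $\mathcal H^\beta([0,1]^s,B_0)$ uniformly within $Ck^{-2\beta/s}$. We take this architecture with $k=\lceil n^{s/(4\beta+2s)}\rceil$.

Let $R_{nj}(f)=n^{-1}\sum_i(x_{ij}-f(x_{i,-j}))^2$. With our indicators as pilot estimates, the adaptive criterion of [1] becomes
$$\sum_jR_{nj}(f_j)+\zeta_1\sum_{l,l'}\frac{|\theta_{ll'}|}{\mathbf 1\{l'\in\hat S_l\}}+\zeta_2\sum_{j\ne k}\frac{\|\Gamma_{jk}\|}{\mathbf 1\{k\in\hat A_j\}}, \tag{5}$$
where $\zeta_1,\zeta_2>0$ are arbitrary, $0/0=0$, and $z/0=\infty$ for $z>0$.

A *near-minimizer* is a parameter whose value is within $1/n$ of the infimum of (5). It is *canonical* if, for some $\epsilon>0$, we have $\theta_{ll'}=\epsilon\mathbf 1\{l'\in\hat S_l\}$ and $\Gamma_j$ is $\epsilon$ times the matrix that copies the coordinates in $\hat A_j$.

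Canonical near-minimizers exist. Fit each network on the inputs $\hat A_j$ to within $1/(2np)$ of its least empirical risk, absorb $\epsilon^{-2}$ into its first affine map, and take $\epsilon$ small. The same construction shows that the infimum of (5) is the sum of these least empirical risks.

## 3 Statistical Properties

### 3.1 Assumptions and Signal Strength

**Assumption 3.1.** For every $j$, $|A_j|\le s$, and $h_j$ belongs to $\mathcal H^\beta([0,1]^{|A_j|},B_0)$ as a function of $x_{A_j}$. Here $\beta>0$ and $B_0\ge1$.

**Assumption 3.2.** For some $a\in(0,1)$ and every $j$, the conditional law of $x_{ij}$ given $x_{i,-j}$ dominates $a$ times Lebesgue measure on $[0,1]$.

The first is the sparsity and smoothness assumption of [1]. The second holds, for example, for Markov random fields with bounded degrees and bounded potentials. It requires no smoothness of the density and no upper bound on it. Some condition of this kind is needed, since a duplicated variable makes $A_j$ unidentifiable.

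The squared $L^2$ distance from $h_j$ to the functions of $x_T$ is
$$\Delta_j(T)=\int\Big(h_j-\int h_j\,dx_{A_j\setminus T}\Big)^2dx .$$
It depends only on $T\cap A_j$ and is nonincreasing in $T$. The strength of the edge from $j$ to $k\in A_j$ is $\Delta_{jk}=\Delta_j(A_j\setminus\{k\})$, as in [2]. The strength from $j$ to group $l'$ is $\Delta_j^{(l')}=\Delta_j(A_j\setminus G_{l'})$.

We call $W_j=\{j\}\cup A_j$ the *window* of $j$. Let $d_j\ge1$ be the number of nodes in the group of $j$ whose windows meet $W_j$. In a graph of bounded degree, the $d_j$ are bounded.

### 3.2 Bi-level Selection Consistency

**Definition 3.3.** A parameter is *bi-level correct* if, for all $l,l'$ and all distinct $j\in G_l$, $k\in G_{l'}$,
$$\theta_{ll'}\ne0\iff l'\in S_l,\qquad \theta_{ll'}\Gamma_{jk}\ne0\iff k\in A_j .$$

These are the four requirements of [1, Definition 3.3], stated for the supports of the $h_j$. We use one signal condition for each level.

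**(H)** For every active block $(l,l')$, there are a nonempty set $J\subseteq G_l$ and numbers $t_j\ge\log(em)$, $j\in J$, such that
$$\Delta_j^{(l')}\ge C_*\rho(t_j)\ \text{ for }j\in J,\qquad \max\Big\{\max_{j\in J}t_j,\ \sum_{j\in J}\frac{t_j}{d_j}\Big\}\ge\log\frac L\delta .$$

**(L)** For all $j$ and $k\in A_j$, $\ \Delta_{jk}\ge C_*\rho(\log(mE/\delta))$.

Condition (H) lets the nodes of a block share the cost $\log L$ of locating it, in any proportions. The estimator is given neither $J$, $t_j$, $d_j$ nor $E$.

**Theorem 3.4 (Bi-level selection).** *There is a constant $C_*$ such that the following hold under Assumptions 3.1 and 3.2, for all $n$ and $p$.*

1. *Under (H), with probability at least $1-\delta$, $\hat S_l=S_l$ for all $l$.*
2. *Under (H) and (L), with probability at least $1-\delta$, $\hat S_l=S_l$ and $\hat A_j=A_j$ for all $l,j$, so every canonical near-minimizer of (5) is bi-level correct. On the same event, every near-minimizer satisfies*
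$$\max_{j:A_j\ne\emptyset}\|f_j-h_j\|^2_{L^2(P)}\le\epsilon_n:=C_*\Big(n^{-\frac{2\beta}{2\beta+s}}\log^4n+\frac{\log(mE/\delta)}n\Big). \tag{6}$$
*If also $\Delta_{jk}>a^{-s}\epsilon_n$ for all $j$ and $k\in A_j$, then on this event every near-minimizer is bi-level correct.*

The following special case uses no pooling and places no restriction on the $d_j$.

**Corollary 3.5.** *Part 2 of Theorem 3.4 applies whenever every edge has strength at least $C\rho(\log(p/\delta))$. In particular, suppose that all strengths are at least a fixed $\kappa>0$ and that $\log p\le c\kappa n$. With $\delta=e^{-c\kappa n}$ and $n$ large, every near-minimizer is bi-level correct with probability at least $1-e^{-c\kappa n}$.*

### 3.3 Minimax Optimality

Let all groups have size $m$. Fix $d\ge1$; in this subsection constants may also depend on $d$, and $E$ denotes an upper bound on the number of active blocks. Let $\mathcal P(\kappa,r,E)$ be the class of laws satisfying Assumptions 3.1 and 3.2 such that:

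- every edge has strength at least $\kappa$, and every $d_j$ is at most $d$;
- there are at most $E$ active blocks;
- for each active block $(l,l')$, at least $r$ nodes $j\in G_l$ have $A_j\cap G_{l'}\neq\emptyset$.

Let $\mathcal R_H$ and $\mathcal R_B$ be the minimax error probabilities over this class for recovering $(S_l)_l$ and $((S_l)_l,(A_j)_j)$, respectively. Put
$$t_H=\log m+\frac{\log L}r,\qquad t_B=\log(mE)+\frac{\log L}r .$$

**Theorem 3.6 (Optimal thresholds).** *Let $s\ge2$, $\beta>s/4$, $L\ge2$, $1\le r\le m/(2s)$ and $1\le E\le L^2$. For $(\mathcal R,t)=(\mathcal R_H,t_H)$ and for $(\mathcal R,t)=(\mathcal R_B,t_B)$,*
$$\kappa\ge C\rho(t)\ \Longrightarrow\ \mathcal R\le e^{-2t},\qquad\qquad \kappa\le c\min\{1,\rho(t)\}\ \Longrightarrow\ \mathcal R\ge\tfrac14 .$$
*The estimator of Section 2 attains the upper bounds.*

For $\kappa\le c$, the sample complexity is therefore
$$n\asymp \frac t\kappa+\frac{\sqrt t}{\kappa^{1+s/(4\beta)}} .$$
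The two levels can differ greatly in difficulty. If $r\asymp m\asymp\log L$ and $E\ge L$, then $t_B\asymp\log p$, whereas $t_H\asymp\log\log p$.

Now fix a small $\kappa$. Take $r=\lceil e^{c\kappa n}\rceil$, $m=2sr$, $L=\lceil e^r\rceil$ and $E\le r$. Then both levels are recovered with probability tending to one, although $p\ge\exp(\exp(c\kappa n))$. For the high level alone, the restriction on $E$ is unnecessary. Conversely, $\mathcal R_H<1/4$ forces $t_H\le Cn$. Since $r\le m$, this gives $\log\log p\le Cn$.

## 4 Computation

There are $O(p^{2s+1})$ evidence values. Each requires $2n$ solutions of (2), which is convex in the pair $(\eta,\eta R)$, and as many linear systems. The search in (3) is exhaustive, so we claim no polynomial running time. Once the supports are selected, the canonical fit separates into $p$ regressions with at most $s$ inputs each.

## 5 Discussion

The grouping allows the cost of finding a connected group to be paid once per block and divided among the nodes that carry the connection. Each of those nodes still pays $\log m$ to search within groups. Identifying all low-level edges then costs $\log(mE)$ in place of $\log p$. The lower bounds show that none of these three costs can be removed.

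### 5.1 Limitation

Our theorem keeps the architecture and the adaptive criterion of [1] but changes the pilot estimate. It says nothing new about the Lasso pilot used there. Assumption 3.2 does not appear in [1], so the two sets of hypotheses are not nested. The tuning uses $(s,\beta,B_0,a)$, and $s$ is fixed. Theorem 3.4 holds for all $s$ and $\beta$, but we prove optimality only in the range of Theorem 3.6.

## A Appendix

### A.1 Related Works

The analysis of adaptive group penalties through a Łojasiewicz inequality goes back to Dinh and Ho [6], and [1] extends it to two levels. Du et al. [3] select features by Stein's formula and then refit a network. Their guarantee requires a nonsingular expected Hessian.

Comminges and Dalalyan [2] obtained tight conditions and separation rates for nonparametric variable selection by thresholding quadratic functionals. The shape of the first two terms of (1) comes from that work and from minimax testing [10]. Lundborg et al. [9] attain the testing rate at a fixed level for variable significance with an unknown design. Pooling requires error probabilities $e^{-t}$ for $t$ up to order $n$, conditionally on arbitrary values of the competing variables. The repair (2) provides this.

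The closest bi-level result is that of Liu et al. [4], whose linear-model threshold contains the analogue of $t_B$. Their single regression requires the logarithm of the number of groups to be $O(n)$. Gains from sharing a support across tasks are known in linear and normal means models [7, 8]. To our knowledge, the thresholds for the dependent nonparametric regressions of one network, including the separate high-level threshold, are new.

Several devices below are classical. Inner products across half-samples are a standard way to debias quadratic functionals. Rule (3) is a truncated form of Fisher's combination of tests. Conditioning on separated sets of nodes follows Besag's coding method [11]. We also use the Caro–Wei random ordering argument and Ingster's sign-mixture method [10].

### A.2 Proof of Statistical Properties

#### A.2.1 Supporting Lemmas

We use two concentration inequalities.

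- **Matrix Bernstein** [12, Theorem 6.1.1]. Let $X_i$ be independent centered symmetric matrices of order $k$ with $\|X_i\|\le b$, and let $v=\|\sum_i\mathbb EX_i^2\|$. Then $\mathbb E\|\sum_iX_i\|\le\sqrt{2v\log(2k)}+\frac b3\log(2k)$.
- **Talagrand's inequality** [13, Theorem 1.1]. Let $\Xi=\sup_f\sum_if_i(X_i)$ over a countable class, where the $X_i$ are independent, $\mathbb Ef_i(X_i)=0$, $|f_i|\le b$ and $\sum_i\operatorname{Var}f_i(X_i)\le v$. Then $\Xi\le2\mathbb E\Xi+C(\sqrt{vu}+bu)$ with probability at least $1-e^{-u}$, for an absolute constant $C$.

Put $q_0=\lceil\beta\rceil^s$. Expanding in Legendre polynomials shows that, for $v\in V_U$ and every cube,
$$\sup_{\text{cube}}v^2\le q_0^2\cdot(\text{average of }v^2\text{ over the cube}). \tag{7}$$
In particular $\|\phi(x)\|^2\le q_0^2K$. Also $\dim V\le q_0K$.

**Lemma A.1 (The repair is small).** *Suppose that the rows of a half-sample are independent, that their coordinates in $T\setminus U$ are nonrandom, and that the law of each $x_{i,U}$ dominates $a_0=a^s$ times Lebesgue measure. If $c_1$ is small enough and $K\le c_1n/\log n$, then $\mathbb P(\eta>Cu/n)\le2e^{-u}$ for all $u\ge1$.*

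*Proof.* Put $U_0=U\cap T$, $U_1=U\setminus T$, $K_0=M^{|U_0|}$ and $q=2q_0^3$. By domination, we may mark each row independently with probability $a_0$ so that $x_{i,U}$ is uniform on marked rows.

A *slab* is the product of a cube of $[0,1]^{U_0}$ with $[0,1]^{U_1}$. Each of the $K_0$ slabs contains on average $\nu=a_0n_0/K_0$ marked rows. For small $c_1$,
$$\nu\ge16\log n\ge16\log K_0,\qquad qK/K_0\le\nu/4 .$$

*Step 1: thin slabs.* Call a slab thin if it has fewer than $\nu/2$ marked rows. By Chernoff's bound for their total count, $k$ given slabs are all thin with probability at most $e^{-k\nu/8}$. Thus at least $k$ slabs are thin with probability at most $K_0^ke^{-k\nu/8}\le e^{-k\nu/16}$. Taking $k=\lceil16u/\nu\rceil$, with probability at least $1-e^{-u}$ the thin slabs have total volume at most $16u/(a_0n_0)$.

Condition on the marks and on the slabs of the marked rows, and assume this event. The marked rows are now independent and uniform on their slabs.

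*Step 2: batches.* The cube of $[0,1]^T$ containing each marked row is now fixed. The rows of one slab occupy at most $K/K_0$ such cubes. Grouping rows from the same cube into batches of $q$ leaves at most $\nu/4$ rows unused per slab. In each slab that is not thin, we can therefore keep exactly $g=\lceil\nu/(4q)\rceil$ disjoint batches, and $\nu/4\le gq\le\nu/2$.

For a batch $b$, define $\Phi_b$ and $Q_b$ as in Section 2 using only its rows, and put $Y_b=\Phi_b^\top Q_b\Phi_b$. These matrices are independent and positive semidefinite. For $v=\phi^\top z$,
$$n_0z^\top\hat\Sigma z=\min_{v_0\in V_T}\sum_i(v-v_0)^2(x_i)\ge\sum_bz^\top Y_bz. \tag{8}$$

Let $\omega=\int v^2dx_{U_1}$, and let $\bar\omega$ be its average over the slab of $b$. Applying (7) in the variables $U_0$, for each fixed $x_{U_1}$, gives $\omega\le q_0^2\bar\omega$ on that slab. Given the $U_0$-coordinates of the batch, $Q_b$ is fixed, and the $v(x_i)$ are independent and centered with variances $\omega(x_i)$. Hence
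$$\mathbb E\,z^\top Y_bz=\mathbb E\sum_{i\in b}(Q_b)_{ii}\,\omega(x_i).$$
The projection $I-Q_b$ has trace at most $q_0$, so this expectation lies between $(q-q_0^3)\bar\omega=q\bar\omega/2$ and $q\bar\omega$. Since $\bar\omega=K_0\int_{\text{slab}}v^2$, summing over batches gives
$$\frac{a_0n_0}8\int_{\text{slabs not thin}}\phi\phi^\top\ \preceq\ \sum_b\mathbb EY_b\ \preceq\ n_0I. \tag{9}$$

*Step 3: uniform deviation.* We have $\|Y_b\|\le CK$, so (9) gives $\|\sum_b\mathbb EY_b^2\|\le CKn_0$. Matrix Bernstein yields
$$\mathbb E\Big\|\sum_b(Y_b-\mathbb EY_b)\Big\|\le C\sqrt{c_1}\,n_0,$$
with $C$ independent of $c_1$. Put $\tau=C_3u/n$ and
$$\mathcal B=\{B\succeq0:\operatorname{tr}B\le\tau,\ \sup_x\phi(x)^\top B\phi(x)\le1\},\qquad \Xi=\sup_{B\in\mathcal B}\sum_b\operatorname{tr}\big(B(\mathbb EY_b-Y_b)\big).$$
For $B\in\mathcal B$ we have $0\le\operatorname{tr}(BY_b)\le q$. By (9), the variances of these traces sum to at most $qn_0\tau$. Moreover $\mathbb E\Xi\le C\sqrt{c_1}n_0\tau$. Apply Talagrand's inequality to a countable dense subset of $\mathcal B$. For small $c_1$ and large $C_3$, it gives $\Xi\le a_0n_0\tau/32$ with probability at least $1-e^{-u}$.

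For large $C_3$ the thin slabs also have volume at most $\tau/2$. By (8) and (9), every $B\in\mathcal B$ with trace $\tau$ then satisfies
$$\operatorname{tr}(B\hat\Sigma)\ge\frac{a_0}8\cdot\frac\tau2-\frac{a_0\tau}{32}=c_0\tau .$$

*Step 4: duality.* Let $B\succeq0$ have trace one. Either $\tau B\in\mathcal B$, and then $\operatorname{tr}(B\hat\Sigma)\ge c_0$, or $\sup_x\phi^\top B\phi>1/\tau$. In both cases
$$\max_{R\in\mathcal C}\operatorname{tr}\big(B(\hat\Sigma+c_0\tau R)\big)\ge c_0 .$$
By the minimax theorem, a single $R\in\mathcal C$ works for all such $B$. Thus $\eta\le c_0\tau$. ∎

**Lemma A.2 (Conditional error bounds).** *There are constants $C_1,C_2$ such that, for all $j$, all $U,T\in\mathcal T_j([L])$ and all integers $t\ge1$:*

1. *$\mathbb P\big(e_j(U,A_j)\ge t\mid\text{columns other than }j\big)\le e^{-t}$.*
2. *If $\Delta_j(T)\ge C_2\rho(t)$, then $\mathbb P\big(e_j(A_j,T)<t\mid\text{columns outside }W_j\big)\le e^{-t}$.*

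*Proof.* Fix $t\in[n]$ and write $\rho=\rho(t)$. The choice of $M$ gives
$$M^{-2\beta}+(\sqrt{Kt}+t)/n\le C\rho .$$
Let $\Pi_U$ be the $L^2$ projection onto $V_U$. By (7), its norm as an operator on $L^\infty$ is at most $q_0$. Taylor's theorem therefore gives
$$\|h_j-\Pi_Uh_j\|_\infty\le CM^{-\beta}\le C\sqrt\rho\qquad\text{whenever }A_j\subseteq U. \tag{10}$$

*The noise.* In each half, put $H=\Omega^{-1}\Phi^\top Q/n_0$. This matrix annihilates evaluation vectors of functions in $V_T$. Since $\hat\Sigma\preceq\Omega$,
$$HH^\top=\Omega^{-1}\hat\Sigma\,\Omega^{-1}/n_0\preceq\sigma^2I,\qquad\sigma^2=1/(c_0n_0). \tag{11}$$

Condition on the columns other than $j$. Write the two vectors $\hat\vartheta$ as $\mu+\xi$ and $\mu'+\xi'$, where $\mu,\mu'$ are their conditional means. By Hoeffding's lemma and (11), the independent vectors $\xi,\xi'$ satisfy $\mathbb Ee^{\langle z,\xi\rangle}\le e^{\sigma^2\|z\|^2/2}$, and likewise for $\xi'$. With $\gamma$ an independent standard Gaussian vector and $|\lambda|\sigma^2\le1/2$,
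$$\mathbb Ee^{\lambda\langle\xi,\xi'\rangle}\le\mathbb Ee^{\lambda^2\sigma^2\|\xi\|^2/2}=\mathbb Ee^{\lambda\sigma\langle\gamma,\xi\rangle}\le\mathbb Ee^{\lambda^2\sigma^4\|\gamma\|^2/2}\le e^{\lambda^2\sigma^4q_0K}.$$
Apply Chernoff's bound to $\langle\xi,\xi'\rangle$, $\langle\mu,\xi'\rangle$ and $\langle\mu',\xi\rangle$. With conditional probability at least $1-e^{-2t}$,
$$|Z_t-\langle\mu,\mu'\rangle|\le C(\|\mu\|+\|\mu'\|)\sqrt\rho+C\rho. \tag{12}$$

*Part 1.* If $T=A_j$, then (10) and (11) give $\|\mu\|,\|\mu'\|\le C\sqrt\rho$ for every design. For large $C_1$, the event $Z_t>C_1\rho$ thus has conditional probability at most $e^{-2t}$. Since $\sum_{t'\ge t}e^{-2t'}\le e^{-t}$, the claim follows.

*Part 2.* Let $U=A_j$. Since $\Delta_j(T)\le1$, a large $C_2$ forces $t\le n$ and $c_1n/\log n\ge1$. Hence $K\le c_1n/\log n$.

Applying Assumption 3.2 one coordinate at a time gives $P\ge a^{|U|}\,\mathrm{Leb}_U\otimes P_{U^c}$. Integrate out coordinate $j$. Given the columns outside $W_j$, the law of each $x_{i,U}$ then dominates $a^s$ times Lebesgue measure. Lemma A.1 with $u=4t$ shows that $\eta\le C\rho$ in both halves, except with conditional probability $4e^{-4t}$.

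Write $\Pi_Uh_j=\phi^\top\vartheta+v_0$, where $v_0=\int\Pi_Uh_j\,dx_{U\setminus T}\in V_T$. Then $\|\phi^\top\vartheta\|_\infty\le2q_0$, so $\vartheta^\top R\vartheta\le4q_0^2$ for all $R\in\mathcal C$. By (10),
$$\|\vartheta\|\ge\Delta_j(T)^{1/2}-C\sqrt\rho\ge(\sqrt{C_2}-C)\sqrt\rho .$$
By (10) and (11), $\mu$ is within $C\sqrt\rho$ of $\Omega^{-1}\hat\Sigma\vartheta=\vartheta-\Omega^{-1}\eta R\vartheta$. Since $\eta R\preceq\Omega$,
$$\|\Omega^{-1}\eta R\vartheta\|\le\|\Omega^{-1}(\eta R)^{1/2}\|\,(\eta\,\vartheta^\top R\vartheta)^{1/2}\le2q_0\sqrt{\eta/c_0}.$$
Thus $\mu$ and $\mu'$ are within $C\sqrt\rho$ of $\vartheta$. For large $C_2$, (12) gives
$$Z_t\ge\|\vartheta\|^2-C\|\vartheta\|\sqrt\rho-C\rho>C_1\rho .$$
The total failure probability is at most $e^{-2t}+4e^{-4t}\le e^{-t}$. ∎

We name the two kinds of *error* at node $j$, each with a test set $D\in\mathcal T_j([L])$ and an integer level $t\ge1$.

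- A *false alarm* is the event $e_j(D,A_j)\ge t$. Its *core* is $\{j\}$.
- A *miss* is the event $e_j(A_j,D)<t$, where $\Delta_j(D)\ge C_2\rho(t)$. Its *core* is $W_j$.

Either event is determined by the columns in $W_j\cup D$, which we call its *scope*. A family of errors is *separated* if the core of each member is disjoint from the scopes of all the others.

**Lemma A.3 (Pooling).** *With probability at least $1-\delta/3$, the following holds for all $l$ and all $F\subseteq[L]$ with $|F|\le sm$. If a separated family of errors occurs at nodes of $G_l$, with test sets contained in $G_{S_l\cup F}$ and levels $t_j\ge\lambda_2$, then $\sum_jt_j\le2(|F|+1)\Lambda$.*

*Proof.* Fix a separated family and condition on the columns outside the core of one member. All other members are then determined. By Lemma A.2 and induction, the family occurs with probability at most $e^{-\sum_jt_j}$.

Fix $l$ and $F$. Since $|S_l|\le sm$, each node has at most $N$ test sets and two kinds of error, and it appears at most once in a separated family. The probability that some family with $\sum_jt_j>2(|F|+1)\Lambda$ occurs is therefore at most
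$$e^{-(|F|+1)\Lambda}\Big(1+2N\sum_{t\ge\lambda_2}e^{-t/2}\Big)^m\le e^{-(|F|+1)\Lambda}(1+1/m)^m .$$
Summing over $l$ and $F$ gives at most $e\sum_{k\ge1}(Le^{-\Lambda})^k\le e\delta/9\le\delta/3$. ∎

#### A.2.2 Proof of Theorem 3.4

A directed graph with out-degrees at most $k$ can be properly colored with $2k+1$ colors, because each of its subgraphs has a vertex of total degree at most $2k$. We work on the event of Lemma A.3 and fix $l$.

**Step 1: $S_l$ is accepted.** Fix $F$ as in (3). Since $A_j\in\mathcal T_j(S_l)$, each node with $\Psi_j(S_l,F)\ge\lambda_2$ has a false alarm at level $\Psi_j(S_l,F)$, with some test set $U_j\in\mathcal T_j(S_l\cup F)$.

Among these nodes, draw an arc $j\to j'$ when $j'\in A_j\cup U_j$. Out-degrees are at most $2s$, so the false alarms split into $4s+1$ separated families. The left side of (3) is at most $(4s+1)\cdot2(|F|+1)\Lambda\le\lambda_1|F|$.

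**Step 2: no other set $S$ with $|S|\le|S_l|$ is accepted.** Put $F=S_l\setminus S$, $F'=S\setminus S_l$ and $k=|F|$. Then $1\le k\le sm$ and $|F'|\le k$. Let $T_j$ attain the minimum in $\Psi_j(S,F)$. As $A_j\in\mathcal T_j(S\cup F)$ and $T_j$ avoids $G_F$,
$$\Psi_j(S,F)\ge e_j(A_j,T_j),\qquad\Delta_j(T_j)\ge\Delta_j^{(l')}\quad\text{for all }l'\in F .$$

For $l'\in F$, let $J_{l'}$ and $t_j^{(l')}$ be given by (H). Put $J=\bigcup_{l'\in F}J_{l'}$, and let $\bar t_j$ be the largest of the numbers $t_j^{(l')}$ attached to $j\in J$. Choose a constant $C_4>40s(4s+1)$ with $C_4\log(em)\ge\lambda_2$, and put $\tau_j=\lceil C_4\bar t_j\rceil\ge\lambda_2$. If $C_*\ge2C_2C_4$, then $\Delta_j(T_j)\ge C_2\rho(\tau_j)$.

Call $j\in J$ *strong* if $\bar t_j\ge\log(L/\delta)$. Put $w_j=\tau_j$ for strong nodes and $w_j=\tau_j/d_j$ for the others. By (H), $\sum_{j\in J_{l'}}w_j\ge C_4\log(L/\delta)$ for each $l'\in F$. A node lies in at most $s$ of the sets $J_{l'}$, and $\Lambda\le5\log(L/\delta)$. Therefore
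$$\sum_{j\in J}w_j\ge\frac{C_4k\Lambda}{5s}>2\lambda_1k. \tag{13}$$

Call $j\in J$ *lost* if $\Psi_j(S,F)<\tau_j$. A lost node has a miss with test set $T_j$ and level $\tau_j$. This miss alone is a separated family, and $T_j$ meets at most $s$ groups. Lemma A.3 gives $\tau_j\le2(s+1)\Lambda$. A strong node has $\tau_j\ge C_4\Lambda/5>2(s+1)\Lambda$, so no strong node is lost.

Order the lost nodes uniformly at random. Keep $j$ if it comes first among the lost nodes whose windows meet $W_j$. It is kept with probability at least $1/d_j$. Hence some set $J'$ of lost nodes has pairwise disjoint windows and satisfies
$$\sum_{j\in J'}\tau_j\ge\sum_{j\text{ lost}}w_j .$$
On $J'$, draw an arc $j\to j'$ when $j'\ne j$ and $T_j$ meets $W_{j'}$. Out-degrees are at most $s$, so these misses split into $2s+1$ separated families. Their test sets lie in $G_{S_l\cup F'}$. Thus
$$\sum_{j\text{ lost}}w_j\le(2s+1)\cdot2(k+1)\Lambda\le\lambda_1k .$$
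Every other node of $J$ contributes at least $\tau_j\ge w_j$ to the left side of (3). By (13), that side exceeds $\lambda_1k$, so $S$ is not accepted. Hence $\hat S_l=S_l$ for all $l$, which proves part 1.

**Step 3: the low level.** Now $\hat E=E$, so $\lambda_3$ equals the nonrandom integer
$$t^*=\lceil\log(6mNE/\delta)\rceil\le C\log(mE/\delta).$$
If $S_l=\emptyset$, then $\hat A_j=A_j=\emptyset$ for all $j\in G_l$. The other groups contain at most $mE$ nodes. By Lemma A.2, except with probability $2mENe^{-t^*}\le\delta/3$, none of these nodes has an error at level $t^*$ with a test set in $\mathcal T_j(S_l)$.

On this event $A_j$ satisfies (4). If $T\in\mathcal T_j(S_l)$ omits some $k\in A_j$, then (L) gives $\Delta_j(T)\ge\Delta_{jk}\ge C_2\rho(t^*)$ for large $C_*$. Hence $e_j(A_j,T)\ge t^*$, and $T$ violates (4). Every set satisfying (4) thus contains $A_j$, so $\hat A_j=A_j$. Canonical near-minimizers are then bi-level correct.

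**Step 4: estimation.** Let $\mathcal F_j$ be the nonrandom class of clipped networks of the chosen architecture with inputs $x_{A_j}$. A ReLU class with $w$ parameters and depth $D$ has pseudo-dimension at most $CwD\log w$ [14]. Thus $\mathcal F_j$ has pseudo-dimension $v\le Cn^{s/(2\beta+s)}\log^3n$. Its empirical $L^1$ covering numbers at radius $z$ are at most $\mathcal N(z)=e(v+1)(2e/z)^v$ [15, Theorem 18.4].

By [16, Theorem 11.4], except with probability $14\,\mathcal N(z/40)e^{-nz/2568}$,
$$\|f-h_j\|^2_{L^2(P)}\le2\big(R_{nj}(f)-R_{nj}(h_j)\big)+2z\qquad\text{for all }f\in\mathcal F_j. \tag{14}$$
Put $u=\log(6mE/\delta)$ and $z=C(v\log n+u)/n$. Then (14) fails with probability at most $e^{-u}$; it is trivial if $z\ge2$.

The approximation result in Section 2 supplies a fixed $f_j^*\in\mathcal F_j$ with $\|f_j^*-h_j\|_\infty^2\le Cn^{-2\beta/(2\beta+s)}$. By Bernstein's inequality, except with probability $e^{-u}$,
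$$R_{nj}(f_j^*)-R_{nj}(h_j)\le2\|f_j^*-h_j\|_\infty^2+Cu/n. \tag{15}$$
At most $mE$ nodes have $A_j\neq\emptyset$, so (14) and (15) hold for all of them with probability at least $1-\delta/3$.

After Step 3, the infimum of (5) is $\sum_j\inf_{\mathcal F_j}R_{nj}$. Every near-minimizer therefore has $f_j\in\mathcal F_j$ and $R_{nj}(f_j)\le R_{nj}(f_j^*)+1/n$. Combining this with (14) and (15) proves (6). The three exceptional events have total probability at most $\delta$.

Finally, finiteness of (5) excludes false positives at both levels. Suppose that $\theta_{ll'}\Gamma_{jk}=0$ for some $j\in G_l$ and $k\in A_j\cap G_{l'}$. Then $f_j$ depends only on $x_{A_j\setminus\{k\}}$, so $\|f_j-h_j\|^2_{L^2(P)}\ge a^s\Delta_{jk}$. Under the last hypothesis of the theorem, this contradicts (6). All these products, and hence the gates of all active blocks, are nonzero. ∎

#### A.2.3 Proof of Corollary 3.5

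In each active block, take for $J$ a single node with an edge into the block, and put $t_j=\log(em)+\log(L/\delta)\le C\log(p/\delta)$. Since $\Delta_j^{(l')}\ge\Delta_{jk}$ for $k\in A_j\cap G_{l'}$, condition (H) holds. Since $mE\le p^3$, so does (L).

Under the conditions of the second statement, $\rho(\log(p/\delta))$ and $\epsilon_n$ are at most $Cc\kappa+o(1)$. Taking $c$ small completes the proof. ∎

#### A.2.4 Proof of Theorem 3.6

**Upper bounds.** Take $\delta=e^{-2t}$. In each active block, choose $r$ nodes with edges into it, and put $t_j=\log(em)+d\log(L/\delta)/r\le Ct$. Then (H) holds. For $t=t_B$ we have $\log(mE/\delta)\le3t$, so (L) holds too. Apply Theorem 3.4.

**Lower bounds.** We compare a null law with a mixture of alternatives, each having a different target graph from the null. If the $\chi^2$ divergence between the laws of the data is at most one, their total variation distance is at most $1/2$. Every estimator then has worst-case error at least $1/4$.

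*A building block.* Fix a smooth function $\psi$ with compact support in $(0,1)$ and
$$\int\psi(z)\,dz=\int z\psi(z)\,dz=0,\qquad\int\psi^2=1 .$$
In this proof put $M=\lfloor c_2\kappa^{-1/(2\beta)}\rfloor$. For signs $\sigma=(\sigma_k)$ indexed by $k\in\{0,\dots,M-1\}^s$, let
$$g_\sigma(z)=6\sqrt\kappa\sum_k\sigma_k\prod_{i=1}^s\psi(Mz_i-k_i),\qquad\text{so that }\int g_\sigma^2=36\kappa .$$
Its Hölder norm is at most $C\sqrt\kappa M^\beta\le Cc_2^\beta$. Choose $c_2$ small and then $c$ small. Since $\kappa\le c$, we obtain $M\ge1$, $12\kappa\le1$, $|g_\sigma|\le1-a$ and $\frac12+g_\sigma/6\in\mathcal H^\beta([0,1]^s,B_0)$.

A *clique* consists of a response $y$ and predictors $z_1,\dots,z_s$ with joint density $1+(2y-1)g_\sigma(z)$. Integrating out any one variable gives $1$. All conditional densities therefore equal the joint density, and are at least $a$. Moreover,
$$\mathbb E[y\mid z]=\tfrac12+g_\sigma(z)/6,\qquad\mathbb E[z_i\mid y,z_{-i}]=\tfrac12 .$$
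The response thus has $s$ edges of strength $\kappa$, and the predictors have empty supports.

All laws below are products of disjoint cliques and independent uniform variables, with responses and predictors in different groups. They have $d_j=1$ and belong to $\mathcal P(\kappa,r,E)$. Under the mixtures, the signs of the added cliques are independent and uniform.

*Its second moment.* The integral of the product of two clique densities on the same variables is $1+\gamma$, where
$$\gamma=\tfrac13\int g_\sigma g_{\sigma'}=12\kappa M^{-s}\sum_k\sigma_k\sigma_k' .$$
For independent $\sigma,\sigma'$, boundedness and Hoeffding's lemma give
$$\mathbb E(1+\gamma)^n\le\mathbb Ee^{n\gamma}\le w:=\exp\big(C_5\min\{n\kappa,\ n^2\kappa^{2+s/(2\beta)}\}\big), \tag{16}$$
where we take $C_5\ge144^2$. Since $\beta>s/4$ and $\kappa\le c\rho(t)$, we have $w\le e^{c't}$, and $c'$ can be made arbitrarily small by decreasing $c$.

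Put $q=\lfloor m/s\rfloor\ge2r$, so that $\log m\le C\log q$. We will use $x^{1/10}-1\le(x-1)/10$ for $x\ge1$.

*(a) The term $(\log L)/r$.* The null is uniform. For the alternative, choose $l'$ uniformly from $\{2,\dots,L\}$ and place $r$ cliques at fixed positions, with responses in $G_1$ and predictors in $G_{l'}$. For different values of $l'$, the product of the likelihood ratios has null expectation one, as is seen by integrating out the predictors. Hence
$$\chi^2\le\frac{w^r-1}{L-1},$$
which is at most one if $w\le L^{1/(10r)}$.

*(b) The term $\log m$.* The null is again uniform. Fix $r$ responses in $G_1$, indexed by $[r]$, and $s$ disjoint bins of $q$ variables in $G_2$. Let $\pi_1,\dots,\pi_s$ be independent uniform injections of $[r]$ into the respective bins. Response $j$ forms a clique with $\pi_1(j),\dots,\pi_s(j)$.

Take two independent draws of the injections and signs, with clique functions $g_j$ and $g_j'$. Integrating the product of their one-row densities, first over the responses, gives
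$$\sum_{B\subseteq[r]}\gamma_B,\qquad\gamma_B=3^{-|B|}\int\prod_{j\in B}g_jg_j' .$$
Call $B$ *closed* if $\pi_i(B)=\pi_i'(B)$ for every $i$. If $B$ is not closed, some variable occurs in exactly one factor, and $\gamma_B=0$.

Closed sets are stable under unions, intersections and differences. They are therefore exactly the unions of *atoms*, meaning minimal nonempty closed sets. Distinct atoms involve disjoint variables, so
$$\sum_B\gamma_B=\prod_{B\text{ atom}}(1+\gamma_B).$$
Given the injections, the $\gamma_B$ of distinct atoms are independent and symmetric. By Cauchy–Schwarz, $|\gamma_B|\le(12\kappa)^{|B|}$. Singleton atoms obey (16). For larger atoms, since $s/(2\beta)<2$,
$$\mathbb E(1+\gamma_B)^n\le\cosh(144n\kappa^2)\le\exp\big(C_5\min\{n\kappa^2,n^2\kappa^4\}\big)\le w .$$
Consequently $1+\chi^2\le\mathbb Ew^X$, where $X$ is the number of atoms.

Write $(x)_k$ for the falling factorial. The variable $(X)_k$ is at most the number of ordered $k$-tuples of disjoint nonempty closed sets. There are $(r)_b/\prod_ib_i!$ tuples of disjoint sets with sizes $b_1,\dots,b_k$ and total size $b\le r$. All sets in such a tuple are closed with probability $(\prod_ib_i!/(q)_b)^s$. Using $s\ge2$, $(r)_b\le(q)_b$ and $(q)_b\ge(q/2)^b$, we obtain
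$$\mathbb E(X)_k\le\Big(\sum_{b=1}^rb!\,(2/q)^b\Big)^k\le\Big(\frac2q+\frac{8r}{q^2}\Big)^k\le\Big(\frac6q\Big)^k .$$
The middle inequality holds because the summands are nonincreasing for $b\le q/2$. It follows that
$$1+\chi^2\le\sum_{k\ge0}\frac{(w-1)^k}{k!}\,\mathbb E(X)_k\le e^{6(w-1)/q}.$$
If $w\le q^{1/10}$, then $\chi^2\le e^{0.6}-1<1$.

*(c) The term $\log(mE)$.* Put $E'=\min\{E,\lfloor L/2\rfloor\}$. Since $E\le L^2$, we have $\log(mE)\le C\log(E'q)$. For each $i\le E'$, fix $q$ disjoint positions for a clique with response in $G_{2i-1}$ and predictors in $G_{2i}$.

The null fills $r$ positions in each pair, with fixed signs. The alternative fills one more, chosen uniformly among the $E'(q-r)\ge E'q/2$ free positions. Free positions are independent and uniform under the null, so
$$\chi^2\le\frac{2(w-1)}{E'q},$$
which is at most one if $w\le(E'q)^{1/10}$.

*Conclusion.* Constructions (a) and (b) change the high-level graph, and all three change the low-level graph. Each of $t_H$ and $t_B$ is at most twice its larger summand. For small $c'$, the bound $w\le e^{c't_H}$ therefore implies the condition in (a) or (b), and $w\le e^{c't_B}$ implies the condition in (a) or (c). This proves both lower bounds. ∎
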